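# A log log n remainder in the martingale decomposition of suprema of empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchina's concentration inequalities split the centered supremum of an empirical process into a martingale driven by the convex hull of the class and a remainder. For thresholds, his bound on the variance of the remainder has order $\sqrt n$. We show that the true order is $\log\log n$ for thresholds with Rademacher signs. For a VC class of dimension $d$ (sets of probability at most $1/2$, or arbitrary sets with Rademacher signs), the variance is at most $Kd\log(d\log n)$. For an explicit class and large $n/d$, no predictable integrands in the span of the class bring it below $cd\log\log(n/d)$. For multipliers with a weak moment of order $p>2$, we also find the optimal order, at fixed $p$, of the variance correction in his inequality.

## 1 Introduction

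Let $X_1,\dots,X_n$ be independent random variables with common law $P$, and let $P_m$ be the empirical measure of the first $m$ of them. Fix a countable class $\mathcal F$ of measurable functions with $Pf=0$ and $|f|\le\Phi$, where $\Phi\in\mathbb L^2(P)$. Put

$$Z:=\sup_{f\in\mathcal F}\sum_{k=1}^nf(X_k),\qquad \sigma^2:=\sup_{f\in\mathcal F}Pf^2,\qquad E_m:=\mathbb E\sup_{f\in\mathcal F}P_mf. \tag{1.1}$$

Marchina [7] obtained deviation inequalities for $Z$ around its exact mean from the following decomposition. Here $\tilde Q_W(u):=u^{-1}\int_0^uQ_W(s)\,ds$, where $Q_W$ is the inverse of the tail function of $W$.

**Theorem 1.1** ([7], Section 3.2 and Theorem 3.3). *For a finite class $\mathcal F$,*

$$Z-\mathbb E Z=\sum_{k=1}^n\theta_k(X_k)+R_n, \tag{1.2}$$

*where $\theta_k$ is a predictable element of the convex hull of $\mathcal F$ and $R$ is a martingale with $\langle R\rangle_n\le V_n$. The number $V_n$ depends only on $E_1,\dots,E_n$ and the law of $\Phi$, and equals $2(E_1+\dots+E_n)$ when $\Phi=1$. If $P(\Phi>t)\le t^{-p}$ for some $p>2$ and all $t>0$, then for $u\in\,]0,1[$,*

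$$\tilde Q_{Z-\mathbb EZ}(u)\le\sqrt{2\log(1/u)}\,\big(\sigma\sqrt n+\sqrt{V_n}\big)+3\mu_p(n/u)^{1/p}, \tag{1.3}$$

*with $\mu_p:=2+\max(4/3,p/3)$.*

The first martingale in (1.2) has predictable quadratic variation at most $n\sigma^2$, so the correction $\sqrt{V_n}$ is entirely due to the remainder $R_n$. We ask how small this remainder is, and whether other integrands could make it smaller.

For the Rademacher process indexed by thresholds, $V_n$ has order $\sqrt n$. We prove that the remainder has variance of order $\log\log n$, and that no choice of integrands in the span of the class lowers this order. The same order is the worst case for the Rademacher processes of any fixed VC dimension. For power-type multipliers, the correction in [7, Theorem 4.2] contains a term of order $n^{p/(4p-4)}$. We remove this term and show that what is left is optimal.

Let us situate these results. For classes bounded by $1$, Bousquet's inequality [2] has the variance factor $n\sigma^2+2\mathbb EZ$, but it provides no representation such as (1.2). Exact representations of this kind go back to Cover [4] in sequential prediction, and $\theta_k$ is close to the random playout strategies described by Rakhlin and Sridharan [8]. We know of no earlier lower bound for the remainder in (1.2).

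Our upper bound starts from a weighted form of the exchangeability argument in [7, Lemma 3.10]. It also needs the stability of the maximizer, which was studied by Caponnetto and Rakhlin [3] for Donsker classes and by Rubinstein and Simma [10] for finite classes. We measure stability by the expected square root of a sensitivity, a quantity due to Talagrand [11]. Its use together with Minkowski's inequality follows Eldan, Kindler, Lifshitz and Minzer [5].

Section 2 fixes the notation. Section 3 contains the $\log\log n$ bounds and their proofs, and Section 4 treats power-type multipliers.

## 2 Definitions and notations

We assume $n\ge3$. The letters $K$ and $c$ stand for positive universal constants whose values may vary. Let $\mathbb E_k$ be the conditional expectation given $\mathcal A_k:=\sigma(X_1,\dots,X_k)$. For a function on the sample space, $\|\cdot\|_2$ is the norm of $\mathbb L^2(P)$. Set $Z^{(k)}:=\sup_f\sum_{i\ne k}f(X_i)$.

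We first describe the terms of (1.2). Let $\mathcal F$ be finite and ordered, and let $\hat f_k$ be the first function attaining $Z^{(k)}$. Define

$$\rho_k(x):=\max_{f\in\mathcal F}\Big(\sum_{i\ne k}f(X_i)+f(x)\Big)-Z^{(k)}-\hat f_k(x)\in[0,2\Phi(x)], \tag{2.1}$$

and put $\theta_k(x):=\mathbb E_{k-1}\hat f_k(x)$ and $r_k(x):=\mathbb E_{k-1}\rho_k(x)$. Then $\mathbb E_kZ-\mathbb E_{k-1}Z=\theta_k(X_k)+r_k(X_k)-Pr_k$, so that

$$R_n=\sum_{k=1}^n\big(r_k(X_k)-Pr_k\big),\qquad\langle R\rangle_n=\sum_{k=1}^n\omega_k^2,\qquad\omega_k:=\|r_k-Pr_k\|_2 .$$

By [7, (3.15)], and by a passage to the limit for countable classes,

$$\mathbb E_{k-1}[Z-Z^{(k)}]\le E_{n-k+1}. \tag{2.2}$$

**Definition 2.1.** *The minimal remainder of a countable class $\mathcal F$ is*

$$\mathcal E_n(\mathcal F):=\inf\ \mathbb E\Big(Z-\mathbb EZ-\sum_{k=1}^n\vartheta_k(X_k)\Big)^2 .$$

*The infimum is over $\mathcal A_{k-1}$-measurable elements $\vartheta_k$ of the closed linear span of $\mathcal F$ in $\mathbb L^2(P)$ with $\mathbb E\|\vartheta_k\|_2^2<\infty$.*

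For a finite class, $\mathcal E_n(\mathcal F)\le\mathbb ER_n^2$. If finite classes $\mathcal F_j$ increase to $\mathcal F$, their suprema converge in $\mathbb L^2$, whence

$$\mathcal E_n(\mathcal F)\le\liminf_j\mathcal E_n(\mathcal F_j). \tag{2.3}$$

**Definition 2.2.** *For a class $\mathcal G$ of functions bounded by $1$, let*

$$J(\mathcal G):=\sup_Q\int_0^1\sqrt{1+\log N(s,\mathcal G,\mathbb L^2(Q))}\,ds,$$

*where $N$ is the covering number and $Q$ ranges over finitely supported probability measures.*

We shall use two classical facts. First, Theorem 2.14.1 of [12], applied to the class $w\mathcal G$, gives

$$\mathbb E\sup_{g\in\mathcal G}|(P_m-P)(wg)|\le KJ(\mathcal G)\,\|w\|_2/\sqrt m\qquad(w\in\mathbb L^2(P)). \tag{2.4}$$

For the indicators of a class of sets of VC dimension at most $d$, centered or not, $J\le K\sqrt d$ by [12, Theorem 2.6.4].

Second, for such a class $\mathcal C$, let $\Gamma_m$ be the supremum of $(P_m(D)-P(D))^2/(P_m(D)+P(D))$ over the sets $D=C\setminus C'$ with $C,C'\in\mathcal C$, where $0/0=0$. The Vapnik–Chervonenkis relative deviation inequality [1, Theorem 5.1] yields $\mathbb P(\Gamma_m>x)\le8(2m+1)^{2d}e^{-mx/4}$. Hence, for $1\le m\le n$ and all these sets $D$,

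$$\mathbb E\Gamma_m\le\frac{Kd\log n}m,\qquad|(P_m-P)(D)|\le\sqrt{2\Gamma_mP(D)}+\Gamma_m,\qquad P(D)\le2P_m(D)+2\Gamma_m. \tag{2.5}$$

## 3 Statement of results

Let $\mathcal C$ be a countable class of sets of VC dimension at most $d$, where $d\ge1$. We consider two types of classes.

- **Type (a).** $\mathcal F=\{\mathbb 1_C-P(C):C\in\mathcal C\}$, where $P(C)\le1/2$ for every $C\in\mathcal C$.
- **Type (b).** $X_k=(T_k,\varepsilon_k)$, where $\varepsilon_k$ is a uniform sign independent of $T_k$, and $\mathcal F=\{(t,\varepsilon)\mapsto\varepsilon\mathbb 1_C(t):C\in\mathcal C\}$. The probabilities of the sets are arbitrary.

Our example $\mathcal T_d$ is of type (b). Take $T_k$ uniform on $]0,d]$, and let $\mathcal C$ consist of the sets $\bigcup_{i=1}^d\,]i-1,t_i]$ with rational $t_i\in[i-1,i]$. Its VC dimension is $d$, and $\mathcal T_1$ is the class of thresholds.

**Theorem 3.1.** *There is a universal $\nu_0$ such that, whenever $n\ge\nu_0d$,*

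$$\mathcal E_n(\mathcal T_d)\ge c\,d\log\log(n/d).$$

By (2.3), a bound of the same order holds for $\mathbb ER_n^2$ in every large enough finite subclass of $\mathcal T_d$. The next result goes in the opposite direction.

**Theorem 3.2.** *Let $\mathcal F$ be a finite class of type (a) or (b), and set $\Lambda:=\log(d\log n)$. For every $s\ge1$,*

$$\big(\mathbb E\langle R\rangle_n^s\big)^{1/s}\le Kd\,(\Lambda+s).$$

*In particular $\mathbb ER_n^2\le Kd\Lambda$, and $\mathcal E_n(\mathcal F)\le Kd\Lambda$ for every countable class of type (a) or (b).*

Together, the two theorems give the following.

**Corollary 3.3.** *For $n$ larger than a universal constant and $1\le d\le\log n$, the supremum of $\mathcal E_n(\mathcal F)$ over all laws and all classes of type (a) or (b) lies between $cd\log\log n$ and $Kd\log\log n$. So does $\mathcal E_n(\mathcal T_d)$.*

**Corollary 3.4.** *For a class of type (a) or (b) and every $x\ge1$,*

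$$\mathbb P\Big(Z-\mathbb EZ>\sqrt{2x}\,\big(\sigma\sqrt n+K\sqrt{d\Lambda}\big)+K\sqrt d\,x\Big)\le3e^{-x}.$$

*The same bound holds for $\mathbb EZ-Z$.*

**Remark 3.5.** Theorem 3.1 concerns the remainder. It does not say that every deviation inequality for $Z$ needs a $\log\log n$ term. For $\mathcal T_1$, Bousquet's factor is $\sqrt{n\sigma^2+2\mathbb EZ}=\sigma\sqrt n+O(1)$. Theorem 3.1 shows that this accuracy cannot be reached by adding the norm of a remainder to $\sigma\sqrt n$. We do not know whether the term $d\log d$ in Theorem 3.2, or the restriction $P(C)\le1/2$ in type (a), is needed.

### 3.1 Variance of the regret

Suppose that a forecaster, having seen the past and $T_k$, predicts $\varepsilon_k=1$ with probability $\phi_k(T_k)$. Average the number of mistakes over this randomization and subtract the number made by the best set in $\mathcal C$. The result is the regret, and it equals $Z-\sum_k\varepsilon_k\phi_k(T_k)$. Its mean is $\mathbb EZ$ for every forecaster.

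Take the class $\mathcal T_1$. If $T_1,\dots,T_n$ are disclosed in advance, Cover's lemma [4], [8, Lemma 1] provides a forecaster whose regret is constant. If they are disclosed one at a time, the smallest possible variance of the regret has order $\log\log n$. Indeed, Theorem 3.1 applies to every forecaster, and the integrands in Theorem 3.2 have the form $\varepsilon\phi_k(t)$ with $0\le\phi_k\le1$.

### 3.2 Proofs of the main results

The following heuristic explains the order. Suppose that a fraction $\eta$ of the sample is still unseen. Each of the $\log n$ dyadic distances from the current maximizer then carries a serious competitor with probability about $\sqrt\eta$. The maximizer therefore stays undecided until $\eta\approx(\log n)^{-2}$. Until then, each halving of $\eta$ adds a constant to the variance of the remainder.

#### The lower bound

Let $(S_j)_{j\ge0}$ be a simple random walk with steps $e_i$, and let $M_\ell:=\max_{0\le j\le\ell}S_j$. By reflection, $\mathbb P(M_\ell=a)=\mathbb P(S_\ell\in\{a,a+1\})$ for integers $a\ge0$. Therefore

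$$\mathbb P(M_\ell=a)\le\ell^{-1/2}\ \text{ for all }a,\qquad\mathbb P(M_\ell=a)\ge c\,\ell^{-1/2}\ \text{ for }0\le a\le\sqrt\ell. \tag{3.1}$$

We first show that an unusually low maximum survives the deletion of a few steps.

**Lemma 3.6.** *There is a universal $A\ge2$ with the following property. Let $\ell\le N$ and $0<\eta\le1/2$. Let $\chi_1,\dots,\chi_N$ be the indicators of a uniform random subset of $\{1,\dots,N\}$ of size $\eta N$, independent of $S$. Put $S^0_j:=\sum_{i\le j}(1-\chi_i)e_i$ and $M^0:=\max_{0\le j\le\ell}S_j^0$. If $a\ge1$ is an integer with $Aa\le\sqrt\ell$ and $A\sqrt\eta\log(\ell/a^2)\le1$, then*

$$\mathbb P\big(|M^0-a|\le A\sqrt\eta\,a\ \big|\ M_\ell=a\big)\ge3/4 .$$

*Proof.* Write $S_j^0=(1-\eta)S_j-U_j$, where $U_j:=\sum_{i\le j}(\chi_i-\eta)e_i$. Let $p_i:=\mathbb E[\chi_i\mid\chi_1,\dots,\chi_{i-1}]$. This is the average of $\chi_i,\dots,\chi_N$, so its variance is at most $\eta/(N-i+1)$. Given $S$, apply Doob's inequality to $\sum(\chi_i-p_i)e_i$ and the triangle inequality to $\sum(p_i-\eta)e_i$. The maximal modulus of each sum up to time $j$ has $\mathbb L^2$ norm at most $2\sqrt{\eta j}$. Thus

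$$\mathbb E\big[\max_{i\le j}U_i^2\ \big|\ S\big]\le16\eta j. \tag{3.2}$$

Let $\mathbb P_a:=\mathbb P(\,\cdot\mid M_\ell=a)$ and $G_j:=-\max_{j\le i\le\ell}S_i$. We claim that

$$\mathbb P_a(G_j\le y)\le K(a+y)/\sqrt j\qquad(1\le j\le\ell/2,\ y\ge0). \tag{3.3}$$

On $\{M_\ell=a,\ G_j\le y\}$, either $M_j<a$ and $G_j=-a$, or $M_j=a$ and $-a\le G_j\le y$. Given the first $j$ steps, each value of $G_j$ has probability at most $\sqrt{2/\ell}$, by (3.1). So this event has probability at most $(2a+y+1)\sqrt{2/(j\ell)}$. The lower bound in (3.1) now gives (3.3).

Let $b$ be a positive integer with $2b\le A$. Consider the times $j_s:=2^sb^2a^2$, $s\ge0$, that do not exceed $\ell/2$. There are at most $\log_2(\ell/a^2)$ of them, and the intervals $I_s:=[j_s,\min(4j_s,\ell)]$ cover $[j_0,\ell]$.

If $S^0$ is positive somewhere on $I_s$, then $G_{j_s}\le2\max_{i\in I_s}|U_i|$. Put $y_s:=16\sqrt{\eta j_s}$. Given $S$, this has probability at most $\min(1,y_s^2/(G_{j_s})_+^2)$, by (3.2). By (3.3), its $\mathbb P_a$-probability is thus at most

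$$\int_0^1\mathbb P_a\big(G_{j_s}\le y_s/\sqrt u\big)\,du\le K\big(2^{-s/2}/b+\sqrt\eta\big).$$

We sum over $s$, and use (3.3) and (3.2) once more at time $j_0$. Outside an event of $\mathbb P_a$-probability at most $K/b+K/A+16b^2/(A-1)^2$, both $S$ and $S^0$ are nonpositive on $[j_0,\ell]$, and $\max_{i\le j_0}|U_i|\le(A-1)\sqrt\eta\,a$.

Both maxima are then attained on $[0,j_0]$. Hence $|M^0-(1-\eta)a|\le(A-1)\sqrt\eta\,a$, which implies the required inequality. It remains to choose $b$ large, and then $A$ large. $\square$

*Proof of Theorem 3.1.* Put $\nu:=n/d$, and call the intervals $]i-1,i]$ blocks.

*Step 1: reduction to ties.* Fix $k$ and consider the other observations in the block of $T_k$. Read the signs to the right of $T_k$ from left to right. They form a walk of length $\ell^+$ and maximum $M^+$. Read the opposites of the signs to the left of $T_k$ from right to left. They form a walk of length $\ell^-$ and maximum $M^-$. Both walks start at $0$, and

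$$Z-Z^{(k)}=\max(M^-,M^++\varepsilon_k)-\max(M^-,M^+).$$

The average of this over $\varepsilon_k$ is $\frac12\mathbb 1\{M^-=M^+\}$. Set

$$\pi_k:=\mathbb P(M^-=M^+\mid\mathcal A_{k-1},T_k),\qquad\bar\pi_k:=\mathbb E_{k-1}\pi_k .$$

Every function in the closed span of $\mathcal T_d$ is odd in $\varepsilon$. So, for any admissible $\vartheta_k$, the martingale difference $\mathbb E_kZ-\mathbb E_{k-1}Z-\vartheta_k(X_k)$ has conditional mean $(\pi_k-\bar\pi_k)/2$ given $(\mathcal A_{k-1},T_k)$. By orthogonality and Jensen's inequality, $4\mathcal E_n(\mathcal T_d)\ge\sum_k(\mathbb E\pi_k^2-\mathbb E\bar\pi_k^2)$.

By (2.2), $\bar\pi_k\le2E_{n-k+1}$. By symmetry, $\mathbb E\bar\pi_k=\bar\pi_1\le2E_n$. Since $E_m\le K\sqrt{d/m}$, we get $\sum_k\mathbb E\bar\pi_k^2\le Kd$. Thus

$$4\,\mathcal E_n(\mathcal T_d)\ge\sum_{k=1}^n\mathbb E\pi_k^2-Kd. \tag{3.4}$$

*Step 2: a test variable.* Let $\eta:=(n-k)/(n-1)$. Assume that $(\log\nu)^{-2}\le\eta\le\eta_0$, where $\eta_0$ is a small universal constant, and that $\nu$ is large. Define

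$$a_0:=\sqrt\nu\,\exp\big(-1/(2A\sqrt\eta)\big),\qquad a_1:=\sqrt\nu/(2A).$$

Then $a_0\ge\nu^{1/4}$, and

$$\sqrt\eta\,a_0\ge1,\qquad A\sqrt\eta\le\frac12,\qquad\frac1{4A\sqrt\eta}\le\log\frac{a_1}{a_0}\le\frac1{2A\sqrt\eta}. \tag{3.5}$$

Let $\ell_0^\pm$ and $M_0^\pm$ be the lengths and maxima of the two walks from $T_k$ when only $X_1,\dots,X_{k-1}$ are used. Let $W:=1/M_0^-$ on the event

$$\big\{\ell_0^-,\ell_0^+\ge\nu/8,\quad a_0/2\le M_0^-\le2a_1,\quad|M_0^+-M_0^-|\le4A\sqrt\eta\,M_0^-\big\},$$

and $W:=0$ elsewhere. Then $W$ is measurable with respect to $(\mathcal A_{k-1},T_k)$. Given all the $T_i$, the variables $M_0^-$ and $M_0^+$ are independent. Therefore (3.1) and (3.5) give

$$\mathbb EW^2\le\frac8\nu\sum_{a_0/2\le a\le2a_1}\frac{8A\sqrt\eta\,a+1}{a^2}\le\frac K\nu. \tag{3.6}$$

*Step 3: correlation of $W$ with ties.* With probability $1/3$, the point $T_k$ lies in the middle third of its block. By Chebyshev's inequality, the event $\{\nu/4\le\ell^-,\ell^+\le\nu\}$ thus has probability at least $1/4$.

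On this event, condition on $T_k$ and on the unordered set $\{T_i:i\ne k\}$. The signs attached to these $n-1$ points are independent and uniform. The points with index $i>k$ form a uniform subset of size $\eta(n-1)$, independent of the signs.

For each integer $a\in[a_0,a_1]$, the event $\{M^-=M^+=a\}$ has conditional probability at least $c/\nu$, by (3.1). Condition also on this event. Lemma 3.6 applies to each of the two walks, with $N=n-1$. By Markov's inequality, each walk loses more than half of its steps with probability at most $2\eta$. So, with probability at least $1/2-4\eta\ge1/4$,

$$|M_0^\pm-a|\le A\sqrt\eta\,a\quad\text{and}\quad\ell_0^\pm\ge\nu/8 .$$

By (3.5), these inequalities imply $W\ge1/(2a)$. Consequently,

$$\mathbb E[W\pi_k]=\mathbb E\big[W\,\mathbb 1\{M^-=M^+\}\big]\ge\frac c\nu\sum_{a_0\le a\le a_1}\frac1a\ge\frac c{\nu\sqrt\eta}.$$

With (3.6) and the Cauchy–Schwarz inequality, this gives

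$$\mathbb E\pi_k^2\ge\frac c{\nu\eta}\ge\frac{cd}{n-k}.$$

The sum of these bounds over $(n-1)(\log\nu)^{-2}\le n-k\le\eta_0(n-1)$ is at least $cd\log\log\nu$. For large $\nu$, the theorem now follows from (3.4). $\square$

#### The upper bound

We bound $\omega_k$ in two ways, first almost surely and then in mean. The first bound holds for any finite class. Define

$$H_m:=\sup\Big\{\mathbb E\sup_{f\in\mathcal F}(P_m-P)(wf):\ w\ge0,\ \|w\|_2\le1\Big\}.$$

**Lemma 3.7.** *Almost surely, $\omega_n\le2\|\Phi\|_2$, and $\omega_k\le2H_{n-k}+\|\Phi\|_2/\sqrt{n-k}$ for $k<n$.*

*Proof.* The first claim follows from (2.1). Let $k<n$ and $m:=n-k$. We freeze $X_1,\dots,X_{k-1}$ throughout the proof. Let $Z_x$ and $f_x$ be the values of $Z^{(k)}$ and $\hat f_k$ when $X_n$ is replaced by $x$. Put

$$h(x):=\mathbb EZ_x-\mathbb EZ^{(k)},\qquad u(x):=\mathbb Ef_x(x).$$

For all $x$ and $y$, we have $Z_x\ge Z_y+f_y(x)-f_y(y)$. Take expectations. Integration in $y$ gives $h\ge\theta_k-Pu$, and integration in $x$ gives $h\le u$. So $w:=h-\theta_k+Pu$ satisfies

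$$0\le w\le u-\theta_k+Pu .$$

Since $\hat f_k$ is a symmetric function of $X_{k+1},\dots,X_n$,

$$P\big(w(u-\theta_k)\big)=\mathbb E\Big[\frac1m\sum_{j>k}(w\hat f_k)(X_j)-P(w\hat f_k)\Big]\le H_m\|w\|_2 .$$

The same computation with the weight $1$ gives $Pu\le H_m$. Hence $\|w\|_2^2\le2H_m\|w\|_2$. As $h-\theta_k=w-Pw$, we obtain $\|h-\theta_k\|_2\le2H_m$.

Next let $g(x):=\mathbb E[Z\mid X_k=x]-\mathbb EZ$, so that $\omega_k=\|g-\theta_k\|_2$. By symmetry, for each $j>k$, the variable $(g-h)(X_j)$ is the projection of $Z-Z^{(k)}$ onto the centered functions of $X_j$. Bessel's inequality gives

$$m\|g-h\|_2^2\le\mathbb E(Z-Z^{(k)})^2\le\|\Phi\|_2^2,$$

and the triangle inequality completes the proof. $\square$

For any finite class bounded by $1$, Lemma 3.7 and (2.4) give

$$\omega_k^2\le KJ(\mathcal F)^2/(n-k+1), \tag{3.7}$$

and so $\langle R\rangle_n\le KJ(\mathcal F)^2\log n$. To reach $\log\log n$, we use the fact that the class consists of sets.

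Let $\mathcal C$ be finite, ordered and as in type (a), and put $L:=d\log n$. For a sample of any size, give $C$ the score "number of sample points in $C$, minus $nP(C)$". One set *beats* another if its score is larger, or if the scores are equal and it comes first. The *leader* beats all other sets. Let $C_m$ be the leader for $X_1,\dots,X_m$. Observe that

$$C_m\ne C_{m-1}\quad\text{implies}\quad X_m\in C_m\setminus C_{m-1}. \tag{3.8}$$

**Lemma 3.8.** *For $m\in\{n-1,n\}$ and $\delta\ge1/n$,*

$$\alpha_m(\delta):=\mathbb P\big(C_m\ne C_{m-1},\ P(C_m\triangle C_{m-1})\le\delta\big)\le KL\sqrt{\delta/n}.$$

*Proof.* For any fixed family of bounded functions $(v_C)_{C\in\mathcal C}$, symmetry gives

$$\mathbb E\big[v_{C_m}(X_m)-v_{C_{m-1}}(X_m)\big]=\mathbb E(P_m-P)v_{C_m}+\mathbb E\big[Pv_{C_m}-Pv_{C_{m-1}}\big]. \tag{3.9}$$

First take $v_C=\mathbb 1_C-P(C)$. By (3.8), the difference on the left is at least $1/2$ when $C_m\ne C_{m-1}$, and it vanishes otherwise. Thus $\alpha_m(1)\le2E_m\le K\sqrt{d/n}$. This settles the case $\delta>1/2$.

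For $\delta\le1/2$, draw an independent auxiliary sample from $P$ of size $j:=\lfloor1/(2\delta)\rfloor$. Let $C^\circ$ be the first member of $\mathcal C$ with the same trace as $C$ on this sample. Set

$$v_C:=\mathbb 1_C-\mathbb 1_{C^\circ},\qquad\Delta:=\max_{C\in\mathcal C}P(C\triangle C^\circ).$$

By (2.5) for the auxiliary sample, $\mathbb E\Delta\le KL\delta$. We apply (3.9) conditionally on that sample, and then average.

When $C_m\ne C_{m-1}$, (3.8) shows that the difference on the left equals

$$1-\mathbb 1_{C_m^\circ}(X_m)+\mathbb 1_{C_{m-1}^\circ}(X_m)\ \ge\ \mathbb 1\{C_m^\circ=C_{m-1}^\circ\}.$$

If $P(C_m\triangle C_{m-1})\le\delta$, the two traces agree with probability at least $(1-\delta)^j\ge1/2$. So the left side is at least $\alpha_m(\delta)/2$. By (2.5), the right side is at most

$$2\,\mathbb E\big[\sqrt{2\Gamma_m\Delta}+\Gamma_m\big]+2\alpha_m(1)\,\mathbb E\Delta\le KL\sqrt{\delta/n}.$$

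Here we used $\delta\ge1/n$ and $\mathbb E\Delta\le\sqrt{\mathbb E\Delta}$. $\square$

**Lemma 3.9.** *For a finite class of type (a) and every $k$, $\mathbb E\omega_k\le KL\log n/\sqrt n$.*

*Proof.* By Minkowski's inequality and symmetry, $\mathbb E\omega_k\le\mathbb E\|\rho_n-P\rho_n\|_2$.

We work with the sample $X_1,\dots,X_{n-1}$, its scores $\operatorname{sc}(C)$ and its leader $\hat C:=C_{n-1}$. Call $C\ne\hat C$ a *rival* if it would beat $\hat C$ after its score was raised by $1$. With unions taken over the rivals, put

$$D^+:=\bigcup(C\setminus\hat C),\qquad D^-:=\bigcup(\hat C\setminus C),\qquad\Sigma:=P(D^+)+P_{n-1}(D^-).$$

Adding a point changes the leader exactly when that point lies in $D^+$. Removing a sample point changes the leader exactly when that point lies in $D^-$. In both cases the new leader is a rival.

We first bound $\rho_n$ in terms of $\Sigma$. The maximum in (2.1) is $\max_C(\operatorname{sc}(C)+\mathbb 1_C(x))$, which differs from $\operatorname{sc}(\hat C)+\mathbb 1_{\hat C}(x)$ by at most $\mathbb 1_{D^+}(x)$. The set $C'$ corresponding to $\hat f_n$ maximizes $\operatorname{sc}(C)+P(C)$. Hence

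$$0\le\operatorname{sc}(\hat C)-\operatorname{sc}(C')\le P(C')-P(\hat C)\le1/2 .$$

So $C'$ is either $\hat C$ or a rival, and $P(C'\triangle\hat C)\le2P(C'\setminus\hat C)\le2P(D^+)$. The function $\rho_n$ differs from a constant by at most $\mathbb 1_{D^+}+\mathbb 1_{C'\triangle\hat C}$. Therefore $\|\rho_n-P\rho_n\|_2\le3\sqrt\Sigma$.

It remains to bound $\mathbb E\sqrt\Sigma$. Let $\delta^*$ be the largest value of $P(C\triangle\hat C)$ over the rivals, or $0$ if there is none. By symmetry and Lemma 3.8, for $\delta\ge1/n$,

$$\begin{aligned}\mathbb E\big[\Sigma\,\mathbb 1\{\delta^*\le\delta\}\big]&=\mathbb P(X_n\in D^+,\ \delta^*\le\delta)+\mathbb P(X_{n-1}\in D^-,\ \delta^*\le\delta)\\&\le\alpha_n(\delta)+\alpha_{n-1}(\delta)\le KL\sqrt{\delta/n}.\end{aligned}$$

The last inequality in (2.5) gives $\delta^*\le2\Sigma+2\Gamma_{n-1}$. So $\delta^*\le4\delta$ whenever $\Gamma_{n-1}\le\Sigma\le\delta$, and

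$$\mathbb E\big[\sqrt\Sigma\ \mathbb 1\{\Gamma_{n-1}\le\Sigma,\ \delta/2<\Sigma\le\delta\}\big]\le KL/\sqrt n .$$

Sum this over the powers of two $\delta\in[1/n,2]$. Outside the events so covered, $\Sigma\le\Gamma_{n-1}+1/n$, which contributes at most $K\sqrt{L/n}$. Thus $\mathbb E\sqrt\Sigma\le KL\log n/\sqrt n$. $\square$

*Proof of Theorem 3.2.* We first reduce type (b) to type (a). Let $\tilde C:=(C\times\{1\})\cup(C^c\times\{-1\})$. These sets have probability $1/2$ and form a class of the same VC dimension as $\mathcal C$. Moreover,

$$\varepsilon\mathbb 1_C(t)=\big(\mathbb 1_{\tilde C}(t,\varepsilon)-\tfrac12\big)+\tfrac\varepsilon2 ,$$

and adding one fixed centered function to the whole class leaves $\rho_k$ unchanged.

For type (a), put $m:=n-k+1$ and $m_0:=n/(d\log^4n)$. By (3.7) and Lemma 3.9, we can write $\omega_k=K\sqrt{d/m}\,B_k$, where $0\le B_k\le1$ and $\mathbb EB_k\le\sqrt{m/m_0}$. Since $B_k^{2s}\le B_k$, the triangle inequality in $\mathbb L^s$ gives

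$$\big(\mathbb E\langle R\rangle_n^s\big)^{1/s}\le Kd\sum_{m=1}^n\frac1m\min\Big(1,\big(m/m_0\big)^{1/(2s)}\Big)\le Kd\big(2s+1+\log(n/m_0)\big).$$

Finally, $\log(n/m_0)\le4\Lambda$. The statement for countable classes follows from (2.3). $\square$

*Proof of Corollary 3.4.* By approximation, we may assume that $\mathcal F$ is finite. Theorem 3.2 with $s=x$ and Markov's inequality give $\mathbb P(\langle R\rangle_n>Kd(\Lambda+x))\le e^{-x}$. By Freedman's inequality [6], a martingale $M$ started at $0$, with increments bounded by $2$, satisfies

$$\mathbb P\big(M_n>\sqrt{2vx}+2x,\ \langle M\rangle_n\le v\big)\le e^{-x}.$$

Apply this to the two martingales in (1.2), or to their opposites. $\square$

## 4 Application to power-type tail

We now take the setting of [7, Section 4]. Let $Y_1,\dots,Y_n$ be nonnegative, independent and identically distributed, and independent of the $X_k$. Assume that $\mathbb P(Y_1>t)\le t^{-p}$ for all $t>0$, where $p>2$. Let $\mathcal G$ be a countable class of centered functions bounded by $1$, with $J:=J(\mathcal G)<\infty$. The observations are the pairs $(X_k,Y_k)$, and

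$$Z=\sup_{g\in\mathcal G}\sum_{k=1}^nY_kg(X_k),\qquad\sigma^2=\mathbb EY_1^2\ \sup_{g\in\mathcal G}Pg^2 .$$

Let $q:=p/(p-1)$. When $Pg^2<\delta^2$ on $\mathcal G$, Theorem 4.2 of [7] rests on the estimate

$$\sqrt{V_n}\le K\sqrt{\tfrac p{p-2}}\Big(n^{q/4}\sqrt{J_\delta}+\sqrt p\,n^{1/p}(J_\delta/\delta)^{1-1/p}\Big).$$

Here $J_\delta$ is the uniform entropy integral up to $\delta$, so that $J_\delta/\delta\ge J\ge1$. The first term dominates for large $n$, since $q/4>1/p$. The next theorem deletes it and lowers the second. Its lower bound concerns $Z$ itself, and so applies to any method of proof.

**Theorem 4.1.** *(i) Inequality (1.3) holds with $V_n$ replaced by*

$$V_n':=K\frac{p^2}{p-2}\,n^{2/p}J^{2-4/p}.$$

*(ii) Suppose that $\mathbb P(Y_1>t)=t^{-p}$ for $t\ge1$. For all integers $1\le d<n$ and every $\delta>0$, there are a law $P$ and a finite class $\mathcal G$ with $J\le K\sqrt d$ and $\sigma\le\delta$ such that*

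$$\tilde Q_{Z-\mathbb EZ}(1/2)\ge\mathbb E(Z-\mathbb EZ)_+\ge\frac1{8p}\,n^{1/p}d^{1/2-1/p}.$$

In (ii), the term $\sigma\sqrt n$ can be made negligible, and the last term of (1.3) does not grow with $d$. So, for fixed $p$, the order $n^{1/p}J^{1-2/p}$ of $\sqrt{V_n'}$ cannot be improved.

*Proof.* (i) Since $\tilde Q$ is continuous under convergence in $\mathbb L^1$, we may take $\mathcal G$ finite. For every $M>0$, integration of the tail gives

$$\mathbb EY_1^2\le\frac p{p-2},\qquad\mathbb E\big[Y_1^2\mathbb 1_{Y_1>M}\big]\le\frac p{p-2}M^{2-p}.$$

In the definition of $H_m$, split the multiplier at level $M$. We use (2.4) for the lower part and the Cauchy–Schwarz inequality for the upper part. With $M:=(m/J^2)^{1/p}$, this gives

$$H_m\le\frac{KJM}{\sqrt m}+2\Big(\frac p{p-2}M^{2-p}\Big)^{1/2}\le K\sqrt{\frac p{p-2}}\Big(\frac{J^2}m\Big)^{1/2-1/p}.$$

Since $\sum_{m\le n}m^{2/p-1}\le pn^{2/p}/2$, Lemma 3.7 yields $\langle R\rangle_n\le V_n'$ almost surely.

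We conclude as in [7]. Rio's inequality [9, Theorem 4.1] concerns a martingale started at $0$, with increments $D_k$ and predictable quadratic variation at most $v$. If $\sum_k\mathbb P(D_k>t\mid\mathcal A_{k-1})\le(b/t)^p$ for all $t>0$, it states that

$$\tilde Q_{D_1+\dots+D_n}(u)\le\sqrt{2v\log(1/u)}+\mu_p\,b\,u^{-1/p}.$$

The increments of the two martingales in (1.2) are at most $Y_k$ and $2Y_k$. We may thus take $(v,b)=(n\sigma^2,n^{1/p})$ for the first and $(v,b)=(V_n',2n^{1/p})$ for the second. The subadditivity of $\tilde Q$ gives (i).

(ii) The function $u\mapsto u\tilde Q_{Z-\mathbb EZ}(u)$ is concave, vanishes at $0$ and $1$, and has maximum $\mathbb E(Z-\mathbb EZ)_+$. This proves the first inequality.

Let $P$ be uniform on $\{1,\dots,N\}$ and let $\mathcal G:=\{\mathbb 1_C-P(C):|C|\le d\}$. Then $J\le K\sqrt d$, and $\sigma\to0$ as $N\to\infty$. Let $\Theta$ be the sum of the $d$ largest $Y_k$. When the $X_k$ are distinct, $|Z-\Theta|\le(d/N)\sum_kY_k$. Both $|Z|$ and $\Theta$ are always at most $\sum_kY_k$. So $Z\to\Theta$ in $\mathbb L^1$ as $N\to\infty$.

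Let $Y^*$ be the $(d+1)$th largest $Y_k$. Given $Y^*$, the variable $\Theta/Y^*$ has the law of $Y_1+\dots+Y_d$. Compare $\Theta$ with a conditionally independent copy. With $(Y_i')$ an independent copy of $(Y_i)$, Khintchine's inequality gives

$$\mathbb E(\Theta-\mathbb E\Theta)_+\ge\frac14\,\mathbb EY^*\ \mathbb E\Big|\sum_{i\le d}(Y_i-Y_i')\Big|\ge\frac{\sqrt d}{4\sqrt2}\,\mathbb EY^*\ \mathbb E|Y_1-Y_1'| .$$

Here $\mathbb E|Y_1-Y_1'|=2p/((p-1)(2p-1))\ge1/p$. The variable $(Y^*)^{-p}$ is a uniform order statistic with mean $(d+1)/(n+1)$. By Jensen's inequality, $\mathbb EY^*\ge(n/(2d))^{1/p}>(n/d)^{1/p}/\sqrt2$. Hence

$$\mathbb E(\Theta-\mathbb E\Theta)_+>\frac1{8p}\,n^{1/p}d^{1/2-1/p},$$

and it suffices to take $N$ large. $\square$
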